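# A square-root law for the conservatism of ellipsoidal tube model predictive control with a fixed feedback gain

Claude

*Autonomous unpublished manuscript*

**Summary.** This work determines how conservative a scalable robust model predictive controller has to be in the worst case. The systems are linear, with bounded disturbances and linear fractional uncertainty made of independent, time-varying, norm-bounded blocks. The predicted inputs are $u=Kx+v$ with $K$ fixed, over a horizon $N$. A semidefinite program of polynomial size is formulated, with one ellipsoidal tube per constraint and prediction time. For $0<\theta\le1/8$, it accepts every input sequence that remains admissible when the model uncertainty is enlarged by $O(\sqrt{N\log(1/\theta)})$, the disturbance is enlarged by $O(1)$, and the constraints are tightened by the fraction $\theta$. The constants are absolute: they do not depend on the number of states, blocks or constraints. For fixed $\theta$, the order $\sqrt N$ is optimal. For $N\ge36$, achieving the factor $\sqrt N/6$ is NP-hard, and it is unconditionally impossible for semidefinite formulations of polynomial size. Given a terminal ellipsoid that satisfies a standard invariance LMI, the controller is recursively feasible and exponentially input-to-state stable.

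**Keywords:** robust model predictive control, linear fractional transformations, ellipsoidal sets, semidefinite programming, Grothendieck's inequality

## 1 Introduction

Robust model predictive control (MPC) enforces constraints on all the trajectories that an uncertain model can generate. Exact descriptions of these trajectories are intractable, so tube MPC encloses them in sets of a prescribed form [1]. The enclosure is safe, but it can reject inputs that the system would tolerate.

Polytopic tubes [2,3] can be made as accurate as desired, but their complexity may grow combinatorially with the system order. Ellipsoidal tubes avoid this growth. They can be propagated through linear fractional uncertainty by linear matrix inequalities (LMIs) [4,5], and they have been used in MPC with variable shapes [6], integral quadratic constraints [7] and nonlinear models [8]. Parsi, Iannelli and Smith [9] proposed a homothetic ellipsoidal scheme whose number of online variables is linear in the system order. Their quadrotor simulation shows a larger feasible range than that of a polytopic scheme. This leaves a basic question open: how much can a scalable tube lose against the exact problem, and could another scalable method lose less?

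The guarantees known to us do not cover a prediction horizon. The matrix cube theorems [10,11] give dimension-free constants when the uncertainty enters affinely, as in a single step. Grothendieck's inequality gives a similar bound for two-layer networks [12]. Over $N$ steps, however, the state is a polynomial of degree $N$ in the uncertainty. Scaled LMI tests are exact for perturbations with arbitrary memory [13], but the perturbations here are memoryless. General results on linear fractional models do not help either, since the real structured singular value is NP-hard to approximate [14].

In this work, the question is answered up to absolute constants for a fixed gain and a fixed constraint margin. There are three results.

1. An ellipsoidal tube scheme of polynomial size loses at most a factor $O(\sqrt N)$ in model uncertainty and a constant factor in the disturbance (Theorem 2). The comparison is with the exact robust problem. It therefore covers every tube MPC with the same input parameterization, horizon and terminal set, whatever the complexity of its sets.
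2. No polynomial-time method improves the order $\sqrt N$ unless P = NP. No semidefinite formulation of polynomial size improves it, even with unlimited offline computation (Theorem 3).
3. With the terminal design of [9], the scheme is recursively feasible and exponentially input-to-state stable (Theorem 1).

The tube LMI is that of [4,9] with a free shape matrix, and separate tubes for separate constraints were suggested in [7]. The proof of Theorem 2 uses Krivine's lattice form of Grothendieck's inequality [15]. The new step is a decoupling inequality that exploits causality (Proposition 3). It refines the classical method of decoupling by random selection [16,17]. Theorem 3 combines known lower bounds for parity constraints with an uncertain linear system that performs majority amplification.

### 1.1 Notation and background lemmas

The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. For a random vector, $\|\psi\|_s=(\mathbb E|\psi|^s)^{1/s}$. If the rows of a vector or matrix $X$ are partitioned into blocks, $[X]$ is the vector of the Frobenius norms of the blocks. Vector inequalities are componentwise. For a given partition, $\mathcal D$ is the set of block diagonal matrices whose blocks, possibly rectangular, have spectral norm at most one. Logarithms are natural.

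**Lemma 1** (Grothendieck–Krivine, block form). *Suppose that $|M_m\Delta_m\cdots M_1\Delta_1b|\le a$ for all $\Delta_1,\dots,\Delta_m\in\mathcal D$. Let $e$ be a unit vector, and let*
$$\mathbf Q_1=be^\top,\qquad [\mathbf P_r]\le[\mathbf Q_r],\qquad \mathbf Q_{r+1}=M_r\mathbf P_r\quad(1\le r\le m).$$
*Then $\|\mathbf Q_{m+1}\|_F\le6^ma$.*

For scalar blocks this follows from [15]. A proof for general blocks is given in Appendix A.1.

**Lemma 2** (Bonami [18]). *If $W$ is a multilinear polynomial of degree $m$ in independent uniform signs and $s\ge2$, then $\|W\|_s\le(s-1)^{m/2}\|W\|_2$.*

A *parity instance* is a probability vector $\pi$ on the equations $\chi_a\chi_b\chi_c=\pm1$, where $\chi\in\{\pm1\}^n$ and $a,b,c$ are distinct. Let $\mathrm{val}_\pi(\chi)$ be the weight of the satisfied equations, and let $\mathrm{opt}(\pi)$ be its maximum. The psd rank of a matrix is the least $R$ for which its entries can be written as $\mathrm{tr}(X_iY_j)$ with $X_i,Y_j\succeq0$ of order $R$.

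**Lemma 3.** *(i) It is NP-hard to distinguish $\mathrm{opt}(\pi)\ge0.99$ from $\mathrm{opt}(\pi)\le0.51$ [19].*

*(ii) The matrix with entries $0.8-\mathrm{val}_\pi(\chi)$, indexed by the instances with $\mathrm{opt}(\pi)\le0.51$ and by $\chi\in\{\pm1\}^n$, has psd rank superpolynomial in $n$ [20–22].*

Part (ii) combines two results. For every $d$, there is an instance with $\mathrm{opt}\le0.51$ for which $0.8-\mathrm{val}$ has no sum-of-squares certificate of degree $d$ on the cube [20,21]. By [22, Theorem 1.8], the copies of this instance on subsets of the $n$ variables form a submatrix of psd rank $\Omega((n/\log n)^{(d-2)/4})$.

## 2 Problem formulation

Consider the model class of [9],
$$
x_{k+1}=Ax_k+Bu_k+B_pp_k+B_ww_k,\qquad q_k=C_qx_k+D_uu_k+D_ww_k,\qquad p_k=\Delta_kq_k,\tag{1}
$$
with $x_k\in\mathbb R^{n_x}$, $p_k,q_k\in\mathbb R^{n_\Delta}$ and $\Delta_k=\mathrm{diag}\{\Delta_k^1,\dots,\Delta_k^\delta\}$. The uncertainty has *level* $(\rho,\sigma)$, with $\rho,\sigma>0$, if $\|\Delta_k^j\|\le\rho$ and $|w_k|\le\sigma$ for all $j,k$. The blocks have arbitrary sizes and vary independently of each other and over time. The columns of $B_p$ that belong to block $j$ form the matrix $B_j$.

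The states and inputs must lie in a compact polytope with the origin in its interior. Pairing each facet with the opposite supporting hyperplane describes it as
$$
|F_ix+G_iu-h_i|\le1,\qquad i=1,\dots,n_c,\tag{2}
$$
where $|h_i|<1$. The terminal set is $\mathcal X_f=\{x:|Lx|\le1\}$, with $L$ square and $P=L^\top L\succ0$.

Fix a gain $K$ and a horizon $N\ge2$. The predicted inputs are $u_l=Kx_l+v_l$, and $v=(v_0,\dots,v_{N-1})$ is optimized online. This is the input class of [9] after a change of variables. Put $A_K=A+BK$ and $C_K=C_q+D_uK$. Every predicted constraint has the form
$$
|\varphi|\le1,\qquad \varphi=Fx_l+Gv_l-h.\tag{3}
$$
These quantities $\varphi$ are called *outputs*. They are given by $(F,G,h)=(F_i+G_iK,G_i,h_i)$ for $l<N$, and by $(L,0,0)$ for $l=N$.

**Definition 1.** The *exact feasible set* $\mathbb F(\rho,\sigma,\theta)$ consists of the pairs $(x,v)$ for which, starting from $x_0=x$, every output satisfies $|\varphi|\le1-\theta$ for all uncertainty of level $(\rho,\sigma)$.

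Any safe scheme with this gain, horizon and terminal set accepts only pairs in $\mathbb F(\rho,\sigma,0)$. Its conservatism will be measured by how far the level must be raised before it accepts the whole exact feasible set.

## 3 MPC component design

### 3.1 Parameterization of the state tubes

A quadratic polynomial $H(y)=y^\top Sy+2z^\top y+a$ defines the set
$$
\mathcal E(H)=\{x:\ 2x^\top y\le H(y)\ \text{ for all }y\}.
$$
When nonempty, this is the possibly degenerate ellipsoid $\{z+\sqrt a\,S^{1/2}e:|e|\le1\}$. The coefficients of $H$ are online variables. Each output at time $l$ has its own tube $H_0,\dots,H_l$, and all tubes share $v$.

**Remark 1.** A single tube cannot have a dimension-free guarantee. Let $A=0$ and $B_p=C_q=I$, with scalar blocks, no inputs and $x_0=\mathbf 1/2$. The next state fills a cube of half-width $\rho/2$, which lies in the unit cube for $\rho\le2$. An ellipsoid fits between the two cubes only if $\rho\le2/\sqrt{n_x}$.

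### 3.2 Constraint reformulations

For each step $t$ of a tube, introduce multipliers $\tau_{t,j},\nu_t,\nu_t'\ge0$ with $\nu_t\nu_t'\ge1$, and define
$$
\Gamma_t(y,\xi)=2(B^\top y+D_u^\top\xi)^\top v_t+\sum_j\tau_{t,j}\big(\rho^2|B_j^\top y|^2-|\xi_j|^2\big)+\nu_t\sigma^2|B_w^\top y+D_w^\top\xi|^2+\nu_t'.
$$
The tube for the output (3) must satisfy, for all $y,\xi,\eta$ and $t<l$,
$$
2x^\top y\le H_0(y),\tag{4a}
$$
$$
H_t(A_K^\top y+C_K^\top\xi)+\Gamma_t(y,\xi)\le H_{t+1}(y),\tag{4b}
$$
$$
H_l(F^\top\eta)+2\eta^\top(Gv_l-h)\le|\eta|^2+1.\tag{4c}
$$
Each condition requires a quadratic polynomial to be nonnegative, and its coefficients are affine in the decision variables. Each is therefore an LMI. Let $\mathbb T(\rho,\sigma)$ be the set of pairs $(x,v)$ for which (4) can be satisfied for every output. It is described by $O(n_cN^2)$ LMIs of order at most $n_x+n_\Delta+1$.

**Proposition 1.** *If (4) holds, then $x_t\in\mathcal E(H_t)$ for $t\le l$, and $|\varphi|\le1$, for all uncertainty of level $(\rho,\sigma)$. Hence $\mathbb T(\rho,\sigma)\subseteq\mathbb F(\rho,\sigma,0)$.*

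*Proof.* Let $x_t\in\mathcal E(H_t)$. Given $y$, choose $\xi=\Delta_t^\top B_p^\top y$, so that $|\xi_j|\le\rho|B_j^\top y|$. Then
$$
y^\top x_{t+1}=(A_K^\top y+C_K^\top\xi)^\top x_t+(B^\top y+D_u^\top\xi)^\top v_t+(B_w^\top y+D_w^\top\xi)^\top w_t.
$$
Since $2r^\top w_t\le\nu_t\sigma^2|r|^2+\nu_t'$ for every $r$, (4b) gives $2y^\top x_{t+1}\le H_{t+1}(y)$. Finally, (4c) gives $2\eta^\top\varphi\le|\eta|^2+1$, and $\eta=\varphi$ yields $|\varphi|\le1$. ∎

For a converse, fix $(x,v)$ and an output. Stack $p_t,q_t,w_t$ over $t<l$ and eliminate the states:
$$
q=\bar q+Mp+M_ww,\qquad \varphi=\bar\varphi+Zp+Z_ww.\tag{5}
$$
By causality, $M$ is strictly block lower triangular with respect to time. The vectors $p$ and $q$ have blocks indexed by $(t,j)$, and $w$ has blocks indexed by $t$. A *lifted trajectory* of level $(\rho,\sigma)$ consists of a unit vector $e$ of any dimension and matrices satisfying
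$$
\mathbf Q=\bar qe^\top+M\mathbf P+M_w\mathbf W,\qquad
\mathbf\Phi=\bar\varphi e^\top+Z\mathbf P+Z_w\mathbf W,\qquad
[\mathbf P]\le\rho[\mathbf Q],\qquad[\mathbf W]\le\sigma\mathbf 1.\tag{6}
$$
True trajectories are the case of one column.

**Proposition 2.** *If $\|\mathbf\Phi\|_F<1$ for every lifted trajectory of level $(\rho,\sigma)$, then (4) is feasible for that output.*

The proof is a standard S-procedure and dynamic programming argument, given in Appendix A.2.

### 3.3 Cost function

Following [23], the cost penalizes departures from the feedback law. For a fixed $\mu\in(0,1)$, it is
$$
J(v)=\sum_{l=0}^{N-1}\mu^{-2l}|v_l|^2.
$$

### 3.4 Offline design

For $c>0$, write $H^c(y)=H(cy)/c$. Conditions (4a) and (4b) are preserved when every $H_t$ is replaced by $H_t^c$ and $(\tau,\nu,\nu')$ by $(c\tau,c\nu,\nu'/c)$. This operation is called *rescaling*. Let $H_f(y)=y^\top P^{-1}y+1$. For the terminal output, (4c) reads $H_N\le H_f$.

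**Assumption 1.** For some $\beta\in(0,1)$, condition (4b) is feasible with $v_t=0$, $H_t=H_f^{1/\beta}$ and $H_{t+1}=H_f$. Moreover, (2) holds on $\mathcal X_f$ under $u=Kx$.

After Schur complements, these are the offline conditions of [9], with $\beta$ as the line search parameter. They are needed only for Theorem 1.

## 4 Ellipsoidal tube MPC

The online problem is the semidefinite program
$$
\min_v J(v)\quad\text{subject to}\quad(x_k,v)\in\mathbb T(\rho,\sigma).\tag{7}
$$

**Algorithm 1.** Offline, choose $P$ and $K$ satisfying Assumption 1. At each time $k$:

1. Measure $x_k$ and compute a feasible $v$ for (7). At $k=0$, use $v=0$ if $x_0\in\mathcal X_f$.
2. For $k>0$, require a cost no larger than that of the shifted previous sequence $(v_1,\dots,v_{N-1},0)$. Any minimizer qualifies.
3. Apply $u_k=Kx_k+v_0$.

### 4.1 Recursive feasibility and stability

**Theorem 1.** *Let Assumption 1 hold, and let (7) be feasible at $k=0$. For all uncertainty of level $(\rho,\sigma)$, Algorithm 1 is well defined and (2) holds at all times. There are constants $c_1,c_2$ and $\lambda<1$, independent of the initial state and the uncertainty, such that*
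$$|x_k|\le c_1\lambda^k|x_0|+c_2\max_{t<k}|w_t|.$$

*Proof.* Put $f_i=|(F_i+G_iK)L^{-1}|$. Assumption 1 gives $f_i+|h_i|\le1$. Hence $H_f^c$ satisfies (4c) for constraint $i$ with $v_l=0$: take $c=1/f_i$, or $c$ large if $f_i=0$.

By Proposition 1, the next state satisfies (4a) for the section $H_1$ of every tube. Use the shifted input sequence and delete $H_0$ from each tube. This provides the tubes for $l\le N-2$. The shortened terminal tube ends below $H_f$, so its rescalings provide the tubes for $l=N-1$. Rescaling it by $1/\beta$ and appending $H_f$ provides the new terminal tube. Thus (7) remains feasible, and (2) holds. Starting from $H_0=H_f$, the same rescaling and appending show that $v=0$ is feasible on $\mathcal X_f$.

Let $J_k$ be the cost at time $k$. Shifting gives $J_{k+1}\le\mu^2J_k$. Feasible sequences are bounded by (2), and $J_0=0$ near the origin, so $J_0\le c|x_0|^2$ for some $c$. Hence the applied $v_0$ has norm at most $\sqrt c\,\mu^k|x_0|$ at time $k$.

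Finally, substitute $\xi=\Delta^\top B_p^\top y$ in Assumption 1 and compare the quadratic terms. This shows that $A_K+B_p\Delta C_K$ contracts the norm $|Lx|$ by $\sqrt\beta$. The closed loop is this contraction driven by $v_0$ and $w_k$ through bounded matrices. The estimate follows for any $\lambda\in(\max\{\mu,\sqrt\beta\},1)$. ∎

### 4.2 Conservatism

The main result bounds $\mathbb T$ from inside.

**Theorem 2.** *Let $N\ge2$ and $0<\theta\le1/8$, and put*
$$
\kappa=1800\sqrt{N\min\{N,\log(1/\theta)\}}.
$$
*For every system (1), every gain $K$ and all $\rho,\sigma>0$,*
$$
\mathbb F(\kappa\rho,\,300\sigma,\,\theta)\ \subseteq\ \mathbb T(\rho,\sigma)\ \subseteq\ \mathbb F(\rho,\sigma,0).
$$

In particular, the factor $1800N$ suffices for arbitrarily small margins. The constants have not been optimized.

The proof expands a lifted trajectory in powers of the uncertainty. Lemma 1 bounds each term by a real product in which every factor has its own perturbation. A true trajectory uses the same stacked perturbation in every factor, and the next proposition bridges this difference.

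Call a random $\Delta=\mathrm{diag}\{\Delta_0,\dots,\Delta_{N-1}\}\in\mathcal D$ *centered* if the $\Delta_t$ are independent and symmetrically distributed.

**Proposition 3** (causal decoupling). *Let $M$ be strictly block lower triangular over at most $N$ time steps, and let*
$$\psi(\Delta)=\psi_0+Z\Delta(I-M\Delta)^{-1}b.$$
*For $m\ge1$ and $\Delta^{(1)},\dots,\Delta^{(m)}\in\mathcal D$, put $Y=Z\Delta^{(m)}M\Delta^{(m-1)}\cdots M\Delta^{(1)}b$. Then, for $s\ge2$ and $1/s+1/s'=1$,*
$$
|Y|\le\big(6\sqrt{sN}\big)^m\sup\|\psi(\Delta)\|_{s'},\qquad |Y|\le N^m\sup\|\psi(\Delta)\|_1,\tag{8}
$$
*where the suprema are over centered $\Delta$. Moreover, $\mathbb E\psi(\Delta)=\psi_0$ for centered $\Delta$.*

*Proof.* Pad with zeros to $N$ steps. By triangularity, $Y=\sum_IY_I$, where $I=\{t_1<\dots<t_m\}$ and
$$
Y_I=Z_{t_m}\Delta^{(m)}_{t_m}M_{t_mt_{m-1}}\cdots M_{t_2t_1}\Delta^{(1)}_{t_1}b_{t_1}.
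$$
In particular, we may assume $m\le N$. Likewise, $\psi(\Delta)-\psi_0$ is a sum of one such term for each nonempty set of times, with $\Delta$ in every position. This proves the statement about the mean.

Let $\epsilon_t$ be independent uniform signs, and write $\epsilon_I=\prod_{t\in I}\epsilon_t$. For a fixed $I$, set $\Delta_{t_r}=\epsilon_{t_r}\Delta^{(r)}_{t_r}$, and set $\Delta_t=0$ outside $I$. Then $Y_I=\mathbb E[\epsilon_I\psi(\Delta)]$. There are at most $N^m$ sets $I$, which proves the second bound.

For the first bound, split the time axis into $m$ consecutive windows $V_1,\dots,V_m$, each of length at most $2N/m$. Group the sets $I$ by the counts $m_k=|I\cap V_k|$. There are at most $\binom{2m-1}{m}\le4^m$ groups.

Fix one group. In all its sets, the indices $r$ with $t_r\in V_k$ form the same set $R_k$ of size $m_k$. For each $t\in V_k$, independently draw a label $r_t$ uniformly from $R_k$, and put
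$$\Delta_t=\epsilon_t\Delta^{(r_t)}_t.$$
If $m_k=0$, put $\Delta_t=0$ instead. This $\Delta$ is centered. Call a set $I$ of the group *matched* if $r_{t_r}=r$ for every $r$. This event has probability $\prod_km_k^{-m_k}$, where products run over the $k$ with $m_k>0$. Define
$$
W=\prod_km_k^{m_k}\sum_{I\text{ matched}}\epsilon_I.
$$
Averaging first over the signs and then over the labels shows that $\mathbb E[W\psi(\Delta)]$ is the sum of $Y_I$ over the group.

Given the labels, a matched set contains one time with each label. By the arithmetic–geometric mean inequality, there are at most $\prod_k(|V_k|/m_k)^{m_k}$ matched sets. Lemma 2, applied conditionally on the labels, gives
$$
\|W\|_s\le s^{m/2}\prod_k\big(m_k|V_k|\big)^{m_k/2}\le(2sN)^{m/2},
$$
because $m_k\le m$ and $|V_k|\le2N/m$. Apply Hölder's inequality, sum over the groups, and use $4\sqrt2<6$. ∎

*Proof of Theorem 2.* The second inclusion is Proposition 1. For the first, fix $(x,v)\in\mathbb F(\kappa\rho,300\sigma,\theta)$ and one output. In (5), absorb $\kappa\rho$ into $M,Z$, absorb $300\sigma$ into $M_w,Z_w$, and divide the output by $1-\theta$. Then
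$$
\varphi(\Delta,w)=\bar\varphi+Z_ww+Z\Delta(I-M\Delta)^{-1}(\bar q+M_ww)
$$
satisfies $|\varphi|\le1$ for all $\Delta\in\mathcal D$ and $[w]\le\mathbf 1$. In these units, the lifted trajectories to be bounded have level $(1/\kappa,1/300)$. Put
$$
s=\log(1/\theta)\ge2,\qquad\Lambda=6\sqrt{N\min\{N,s\}}=\kappa/300,\qquad\gamma=1-|\bar\varphi|^2.
$$

**Step 1: moments of true trajectories.** The function $g=1-\bar\varphi^\top\varphi$ takes values in $[0,2]$, and $|\varphi-\bar\varphi|^2\le2g$. Since $g(0,\pm w)=\gamma\mp\bar\varphi^\top Z_ww\ge0$, we have $|\bar\varphi^\top Z_ww|\le\gamma$. Thus $\mathbb Eg=g(0,w)\le2\gamma$ for every fixed $w$ and centered $\Delta$. Consequently,
$$
\|\varphi-\bar\varphi\|_2\le2\sqrt\gamma,\qquad \|g\|_1\le2\gamma,\qquad\|g\|_{s'}\le2\gamma^{1-1/s}\le6\max\{\gamma,\theta\}.
$$
The last inequality uses $\theta^{-1/s}=\exp(1)<3$.

**Step 2: decoupling.** Apply Proposition 3 to $\varphi-\bar\varphi$ with exponent $2$. Apply it also to $g$, using the first bound in (8) if $s\le N$ and the second otherwise. With $Y$ as in that proposition and $b=\bar q+M_ww$,
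$$
|Y|\le2\sqrt\gamma\,\Lambda^m,\qquad|\bar\varphi^\top Y|\le6(\gamma+\theta)\Lambda^m.\tag{9}
$$
Taking $w=0$ gives (9) for $b=\bar q$. Taking half the difference of the cases $w$ and $-w$ gives it for $b=M_ww$. By Step 1 with $\Delta=0$, (9) also holds for $Y=Z_ww$ and $m=0$.

**Step 3: lifting.** Fix a lifted trajectory. There is a linear map $U$, acting separately on the row blocks and contracting their Frobenius norms, such that $\mathbf P=U\mathbf Q/\kappa$. Since $MU$ is nilpotent,
$$
\mathbf D:=\mathbf\Phi-\bar\varphi e^\top=Z_w\mathbf W+\sum_{m\ge1}\kappa^{-m}ZU(MU)^{m-1}\big(\bar qe^\top+M_w\mathbf W\big).
$$
Apply Lemma 1 to each term, using (9). Do this once with $(Z,Z_w)$ and once with $(\bar\varphi^\top Z,\bar\varphi^\top Z_w)$. In the terms containing $\mathbf W$, regard $w$ as one more block diagonal contraction, with blocks $w_t$, applied to the vector $\mathbf 1$. These terms acquire the additional factor $6/300$. As $6\Lambda/\kappa=1/50$, the factors sum to
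$$
\sum_{m\ge1}50^{-m}+\frac1{50}\sum_{m\ge0}50^{-m}=\frac2{49}.
$$
Therefore $\|\mathbf D\|_F\le\frac4{49}\sqrt\gamma$ and $|\bar\varphi^\top\mathbf D|\le\frac14(\gamma+\theta)$. It follows that
$$
\|\mathbf\Phi\|_F^2=|\bar\varphi|^2+2\bar\varphi^\top\mathbf De+\|\mathbf D\|_F^2\le1-\gamma+\frac{\gamma+\theta}2+\frac\gamma{100}\le1+\frac\theta2.
$$
In the original units, $\|\mathbf\Phi\|_F\le(1-\theta)\sqrt{1+\theta/2}<1$. Proposition 2 now provides a tube for this output. The output was arbitrary, so $(x,v)\in\mathbb T(\rho,\sigma)$. ∎

**Remark 2.** The proof applies to any finite list of outputs (3). Theorem 2 thus also holds when the terminal set is a compact polytope or an intersection of ellipsoids. A fixed linear dynamic feedback can be included by augmenting the state, which does not change $\kappa$.

## 5 Worst-case examples

This section shows that the order $\sqrt N$ cannot be improved. The examples have no inputs or disturbances, so the conclusion does not depend on the controller parameterization. Their exact feasible sets consist of initial states and are written $\mathbb F(\rho,\theta)$.

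### 5.1 Transport chain example

Let $T$ be odd. A *chain* has states indexed by $(t,a)$, with $0\le t\le T$, $|a|\le t$ and $a\equiv t\pmod2$. For $t<T$, in one time step the state $(t,a)$ sends the fractions $(1\pm\Delta^{t,a})/2$ of its value to the states $(t+1,a\pm1)$. Each scalar $\Delta^{t,a}$ multiplies one state and enters through one fixed column. The chain is therefore of the form (1).

A signal placed at $(0,0)$ is read $T$ steps later through $\sum_a\mathrm{sign}(a)x_{(T,a)}$. Call the ratio of this reading to the signal the *gain*.

**Lemma 4.** *At any level $\rho\le1$, the gain lies in $[-1,1]$. If also $\rho^2T\ge12$, then gains $\pm\alpha$ with $\alpha^2\ge0.99$ are attainable.*

*Proof.* For $\rho\le1$, the fractions are transition probabilities of a random walk, and the gain is the expected sign of its endpoint. Set all parameters equal to $\rho$. Hoeffding's inequality gives a gain $\alpha\ge1-2\exp(-\rho^2T/2)\ge0.995$. Reversing the parameters gives $-\alpha$. ∎

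A chain thus has almost the same range of gains at level $\sqrt{12/T}$ as at level one. This preserves a constant hardness gap across the whole interval of levels.

### 5.2 Parity network example

**Theorem 3.** *Fix $N\ge36$ and put $\rho_N=6/\sqrt N$. There is an explicit family of systems (1), with scalar blocks and the constraint $\|x\|_\infty\le1$, for which the following hold with any terminal ellipsoid $\mathcal X_f$.*

*(i) It is NP-hard to distinguish $x\in\mathbb F(1,1/8)$ from $x\notin\mathbb F(\rho_N,0)$.*

*(ii) Suppose that $\mathbb S$ is an affine image of the feasible set of an LMI of total order $R$, and that*
$$\mathbb F(1,1/8)\subseteq\mathbb S\subseteq\mathbb F(\rho_N,0).$$
*Then $R$ is superpolynomial in $n_x$.*

Part (ii) includes the feasible sets of linear, quadratic and second-order cone programs. It places no restriction on how the formulation is computed.

*Proof.* Let $T$ be the largest odd integer with $2T+4\le N$. Then $T\ge N/3$, so $\rho_N^2T\ge12$.

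**Construction.** Take $n$ parity variables. For each possible equation $C$, say $\chi_a\chi_b\chi_c=\epsilon_C$, introduce a state $x_C$. Let $\mathcal Z_C$ consist of the eight vectors $z\in\mathbb R^{n+1}$ that have entries $\pm1$ on $\{0,a,b,c\}$, with product $-\epsilon_C$, and zeros elsewhere. For $\chi\in\{\pm1\}^{n+1}$ with $\chi_0=1$,
$$
\frac18\sum_{z\in\mathcal Z_C}|z^\top\chi|=1+\mathrm{sat}_C(\chi),\tag{10}
$$
where $\mathrm{sat}_C$ indicates that $C$ is satisfied. Indeed, if $C$ is satisfied, all eight terms equal $2$. Otherwise, two equal $4$ and six vanish.

Connect two banks of chains as follows.

- The state $x_C$ feeds $x_C/8$ into a separate chain for each $z\in\mathcal Z_C$. Denote its gain by $g_{C,z}$.
- For $i=0,\dots,n$, the readings of these chains, weighted by $z_i$, feed a chain with gain $g_i$.
- The readings of the second bank are summed into a state $x_{\rm out}$.

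Each connection takes one step. The system has $O(n^3T^2)$ states and depends only on $n$ and $T$. Its state vanishes at time $2T+4\le N$, so the terminal constraint always holds. At time $2T+3$,
$$
x_{\rm out}=\frac18\sum_C\sum_{z\in\mathcal Z_C}x_C\,g_{C,z}\,z^\top g,\qquad g=(g_0,\dots,g_n),\tag{11}
$$
where the $x_C$ are initial values. Given an instance $\pi$, let $x(\pi)$ have entries $x_C=4\pi_C/7$ and zeros elsewhere.

**Level one.** Starting from $x(\pi)$, every state other than $x_{\rm out}$ stays within $4/7$ in magnitude, and $x_{\rm out}$ vanishes except at time $2T+3$. All gains lie in $[-1,1]$. By convexity in $g$, symmetry and (10),
$$|x_{\rm out}|\le\tfrac47\big(1+\mathrm{opt}(\pi)\big).$$
Hence $\mathrm{opt}(\pi)\le0.51$ implies $x(\pi)\in\mathbb F(1,1/8)$.

**Level $\rho_N$.** For any $\chi$, Lemma 4 allows $g=\alpha\chi$ and $g_{C,z}=\pm\alpha$, with the sign of $z^\top\chi$. By (10) and (11), every $x\in\mathbb F(\rho_N,0)$ satisfies
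$$
\alpha^2\sum_Cx_C\big(1+\mathrm{sat}_C(\chi)\big)\le1.\tag{12}
$$
If $\mathrm{opt}(\pi)\ge0.99$, then $x(\pi)$ violates (12) for some $\chi$, because $0.99\cdot\frac47\cdot1.99>1$. Lemma 3(i) proves (i).

**Size of a formulation.** The set $\mathbb S$ contains $x(\pi)$ whenever $\mathrm{opt}(\pi)\le0.51$, and it satisfies all the inequalities (12). By the factorization argument of [24], the matrix of their slacks at these points has psd rank at most $R+1$. Explicitly, restrict the LMI to the smallest face of the semidefinite cone that contains its feasible matrices, so that Slater's condition holds. Duality then writes each valid affine inequality as a nonnegative constant plus an inner product with a positive semidefinite matrix.

The slack matrix is a positive multiple of $c-\mathrm{val}_\pi(\chi)$, where $c=7/(4\alpha^2)-1<0.8$. Adding the constant $0.8-c$ raises the psd rank by at most one. Lemma 3(ii) shows that $R$ is superpolynomial in $n$, and hence in $n_x$. ∎

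## 6 Conclusion and Outlook

For independent time-varying blocks, a fixed gain and a fixed constraint margin $\theta\le1/8$, the worst-case price of a scalable robust MPC formulation is $\Theta(\sqrt N)$ in the size of the model uncertainty. Ellipsoidal tubes attain this order in every dimension. No other semidefinite formulation of polynomial size attains a better one, and neither does any polynomial-time method unless P = NP.

The result has several limitations. The constants in Theorem 2 are large, so it establishes a scaling law rather than a numerical design rule. The online problem is larger than that of [9], since it uses several tubes with free shapes. The dependence on $\theta$ has not been shown to be optimal: as $\theta\to0$, the best factor is only located between the orders $\sqrt N$ and $N$. Finally, Theorem 2 does not cover repeated parameters, and it makes no comparison with predictions that use nonlinear feedback.

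## Appendix A Proofs

### A.1 Proof of Lemma 1

We first adapt the Gaussian truncation proof of Grothendieck's inequality [25] to blocks. For a matrix $M$ and nonnegative vectors $\alpha,\beta$, let
$$
s_1=\max_{[y]\le\alpha,\,[p]\le\beta}y^\top Mp,\qquad
s_2=\sup_{[\mathbf Y]\le\alpha,\,[\mathbf P]\le\beta}\mathrm{tr}(\mathbf Y^\top M\mathbf P),
$$
where the number of columns is arbitrary. We claim that
$$
s_2\le6s_1.\tag{13}
$$
The finite number $s_2$ also bounds $\mathbb E\,y^\top Mp$ for random vectors with $\|y_j\|_2\le\alpha_j$ and $\|p_j\|_2\le\beta_j$. This follows by factoring their joint second moment matrix.

Given $\mathbf Y,\mathbf P$, put $y=\mathbf Y\zeta$ and $p=\mathbf P\zeta$, with $\zeta$ standard Gaussian. Project $y_j$ and $p_j$ onto the balls of radii $\sqrt3\alpha_j$ and $\sqrt3\beta_j$, obtaining $\hat y$ and $\hat p$. We have $\mathbb E|y_j|^4\le3\alpha_j^4$, and $(r-c)_+\le r^2/(4c)$ for $c>0$. Hence $\|y_j-\hat y_j\|_2\le\alpha_j/4$, and likewise for $p$. Therefore
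$$
\mathbb E\,y^\top Mp=\mathbb E\,\hat y^\top M\hat p+\mathbb E(y-\hat y)^\top Mp+\mathbb E\,\hat y^\top M(p-\hat p)\le3s_1+\frac{s_2}4+\frac{s_2}4.
$$
Taking the supremum proves (13).

Now define, for $\beta\ge0$,
$$
\mathcal N_r(\beta)=\max\big\{|M_m\Delta_m\cdots\Delta_{r+1}M_rp|:\ [p]\le\beta,\ \Delta_{r+1},\dots,\Delta_m\in\mathcal D\big\}.
$$
Treat the final output as a single block, and put $\mathcal N_{m+1}(\beta)=\beta$. Each $\mathcal N_r$ is a maximum of linear functions with nonnegative coefficients. Also $\mathcal N_1([b])\le a$ and $\mathcal N_{r+1}([M_rp])\le\mathcal N_r([p])$ for every vector $p$.

Choose $\alpha\ge0$ such that $\alpha^\top\beta\le\mathcal N_{r+1}(\beta)$ for all $\beta\ge0$, with equality at $\beta=[\mathbf Q_{r+1}]$. If $[y]\le\alpha$ and $[p]\le[\mathbf Q_r]$, then
$$
y^\top M_rp\le\alpha^\top[M_rp]\le\mathcal N_r([\mathbf Q_r]).
$$
By (13), $\mathcal N_{r+1}([\mathbf Q_{r+1}])=\alpha^\top[M_r\mathbf P_r]\le6\,\mathcal N_r([\mathbf Q_r])$. Iterating from $[\mathbf Q_1]=[b]$ proves the lemma. ∎

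### A.2 Proof of Proposition 2

Homogenize (5) by multiplying $\bar q$ and $\bar\varphi$ by a scalar $\omega$. Consider the following quadratic forms in $(p,w,\omega)$:
$$
|\varphi|^2-\omega^2,\qquad\rho^2|q_{t,j}|^2-|p_{t,j}|^2,\qquad\sigma^2\omega^2-|w_t|^2.
$$
No nonzero positive semidefinite matrix has a nonnegative inner product with all of them. To see this, factor such a matrix into rows $(\mathbf P,\mathbf W,e^\top)$. If $e=0$, then $\mathbf W=0$, and causality forces $\mathbf P=0$. Otherwise, normalizing $e$ gives a lifted trajectory with $\|\mathbf\Phi\|_F\ge1$, contrary to the hypothesis.

The vectors of these inner products, over positive semidefinite matrices of trace one, form a compact convex set. Separating it from the nonnegative orthant shows that a nonnegative combination of the forms is negative definite. The weights can be perturbed to be positive, and normalized to $1$, $d_{t,j}$ and $d_t$, respectively.

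Thus the map $(p,w,\omega)\mapsto(\rho q,(\sigma\omega)_{t<l},\varphi)$ is a strict contraction in the Euclidean norms with these weights. Its transpose is a strict contraction for the reciprocal weights. Apply the transpose to $(\xi/\rho,\zeta,\eta)$, and define
$$
y_l=F^\top\eta,\qquad y_t=A_K^\top y_{t+1}+C_K^\top\xi_t.\tag{14}
$$
This gives
$$
\sum_{t,j}\frac{|B_j^\top y_{t+1}|^2}{d_{t,j}}+\sum_t\frac{|B_w^\top y_{t+1}+D_w^\top\xi_t|^2}{d_t}+X^2\le\sum_{t,j}\frac{|\xi_{t,j}|^2}{\rho^2d_{t,j}}+\sum_t\frac{\zeta_t^2}{d_t}+|\eta|^2,\tag{15}
$$
with strict inequality for nonzero arguments, where
$$
X=x^\top y_0+\sum_t(B^\top y_{t+1}+D_u^\top\xi_t)^\top v_t+\eta^\top(Gv_l-h)+\sigma\sum_t\zeta_t.
$$
Choose $\tau_{t,j}=1/(\rho^2d_{t,j})$ and $\nu_t'=1/\nu_t=\sigma^2d_t$. Substituting $\zeta_t=\sigma d_t$ and $X^2\ge2X-1$ in (15) yields
$$
2x^\top y_0+\sum_{t<l}\Gamma_t(y_{t+1},\xi_t)+2\eta^\top(Gv_l-h)\le|\eta|^2+1.\tag{16}
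$$
For $0\le k\le l$, run the recursion in (14) backward from $y_k=y$, and define
$$
H_k(y)=\sup_{\xi_0,\dots,\xi_{k-1}}\Big\{2x^\top y_0+\sum_{t<k}\Gamma_t(y_{t+1},\xi_t)\Big\}.
$$
The expression in braces is strictly concave in $(\xi_0,\dots,\xi_{k-1})$. This is the strict form of (15) with $\eta=0$, $\zeta=0$ and $\xi_t=0$ for $t\ge k$. Hence each $H_k$ is a finite quadratic polynomial. The definition gives (4a) and (4b), and (16) gives (4c). ∎
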